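# SHARP THRESHOLDS FOR FREE-BORDER POINTS AND THE BI-FILTRATION OF TDA MAPPER

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TDA mapper of Singh, Mémoli and Carlsson summarizes a point cloud by a graph and is often run with DBSCAN clustering. Bungula and Darcy showed that these graphs form a stable bi-filtration in the bin size and the radius $\epsilon$, provided there are no free-border points. We ask when random data satisfy this assumption, and whether they need it. Take a Poisson sample of intensity $n$ on the flat $d$-torus, $d\ge2$, filter it by a coordinate, and fix $MinPts\ge4$. Let $\kappa$ be the volume of the union of two unit balls whose centers are at distance 1, and let $\epsilon$ range over $\kappa n\epsilon^d\ge c\log n$. We find two sharp thresholds, both independent of $MinPts$. If $c>2$, no bin has a free-border point. If $c<2$, no assignment of border points makes the cluster covers a bi-filtration. However, the mapper graphs form a stable bi-filtration for every $c>1$. For $c<1$ and randomly ordered data they do not. We also prove a Gumbel limit law for the last radius at which the mapper graph depends on the order of the data.

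## 1 Introduction

TDA mapper [13] splits a dataset into overlapping bins, clusters each bin, and records which clusters intersect. Its output depends on several parameters. When the outputs at different parameter values are joined by simplicial maps, persistent homology can follow their features from one value to the next.

In [5], Tamal Dey, Facundo Mémoli and Yusu Wang constructed such maps for topological spaces. In [3], Wako Bungula and Isabel Darcy treated point clouds clustered by DBSCAN [7]. They identified an obstruction, the *free-border point*, which is a border point within reach of two clusters. Its cluster depends on the order of the data and can change as a parameter grows. Assuming that no such points exist, they obtained a bi-filtration of cluster covers, hence of mapper graphs, and a $2\delta$-interleaving under $\delta$-perturbations. Discarding all border points, as in DBSCAN\* [4], also removes the obstruction, but it can change the mapper graph [3].

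DBSCAN on a random sample is governed by a random geometric graph. Let $\omega_d$ be the volume of the unit ball and let $m=MinPts$. By results of Mathew Penrose [9, Chapter 8], all points of a uniform sample on the torus become core points when
$$\omega_dn\epsilon^d=\log n+(m-2)\log\log n+O(1).$$
As far as we know, this is the best previously available condition excluding free-border points from such a sample. Below this radius, the small components of the graph are typically tiny cliques. This *compression* was found by Kenneth Alexander [1] and studied further by Josep Díaz, Dieter Mitsche and Xavier Pérez-Giménez [6] and by Penrose and Xiaochuan Yang [10, 12]. We borrow their division of small components into cases by size, and the rescaling used in [10].

Those papers concern typical small components, whereas a free-border point needs an atypical one, of diameter greater than $\epsilon$. Its cost turns out to be the volume $\kappa$ of two overlapping balls. For parameters with $\kappa n\epsilon^d\ge c\log n$, Theorems 1 and 2 give the following picture with probability tending to one.

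| | Bi-filtration of cluster covers | Bi-filtration of mapper graphs |
|---|---|---|
| $c<1$ | for no assignment of border points | fails for a random ordering |
| $1<c<2$ | for no assignment of border points | for every assignment |
| $c>2$ | for every assignment | for every assignment |

So the assumption of [3] is, to first order, necessary for cluster covers, but it is not necessary for mapper graphs. Penrose's radius corresponds to $c=\kappa/\omega_d$, which is about $1.609$ in the plane and always lies strictly between 1 and 2. Thus the mapper graphs form a bi-filtration while the sample still has noise points. The cluster covers fail to do so even after the whole sample has become one cluster of core points.

Theorem 3 refines the first threshold. If $R$ is the last radius at which the sample has a free-border point, then
$$\kappa nR^d-\log n+\big(1+(d-2)(m-2)\big)\log\log n$$
has an explicit Gumbel limit. The same holds for the last radius at which the mapper graph depends on the ordering.

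Sections 2 and 3 describe the model and review DBSCAN. Section 4 studies the geometry around a free-border point, and section 5 derives the two thresholds. Section 6 proves the limit law. Finally, section 7 deduces stability for all $c>1$.

## 2 TDA Mapper Pipeline for a Random Point Cloud

Fix $d\ge2$ and $m=MinPts\ge4$. We write $B(x,a)$ for a closed ball, $S^a$ for the closed $a$-neighborhood of a set $S$, and *whp* for "with probability tending to 1 as $n\to\infty$". We use the following pipeline.

- The dataset $X$ is a Poisson process of intensity $n$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.
- The filter function is $f(x)=x_1\in\mathbb R/\mathbb Z$.
- Fix $k\ge3$ and $0<t_0<t_1<1/(2k)$. For $t\in[t_0,t_1]$ and $0\le j<k$, the bins are
$$bin_j(t)=f^{-1}\big[\tfrac jk-t,\ \tfrac{j+1}k+t\big].$$
No point lies in three bins. The set $O_t$ of points lying in two bins has volume $2kt$.
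- The data in each bin are clustered by DBSCAN with radius $\epsilon$.
- The mapper graph $G_X(t,\epsilon)$ has a vertex for each cluster of each bin, and an edge for each pair of clusters sharing a point.

With $\kappa=\operatorname{vol}(B(0,1)\cup B(e_1,1))$, put
$$r=\Big(\frac{\log n}{\kappa n}\Big)^{1/d},\qquad \epsilon_c=c^{1/d}r,\qquad Q_c=[t_0,t_1]\times[\epsilon_c,\infty).$$
A *region* is either $\mathbb T^d$ or a bin. For large $n$, a region coincides with $\mathbb R^d$ or with a closed half-space within distance $O(r)$ of any of its points. A *$\delta$-perturbation* of $X$ is a set $Y$ with a bijection $X\to Y$ moving each point by at most $\delta$.

We use two facts about Poisson processes. The first is the Mecke formula [8, Theorem 4.4]. At intensity $\mu$, the expected number of ordered $\ell$-tuples of distinct points with a given property is $\mu^\ell$ times the integral, over all positions of the tuple, of the probability that the property holds once the tuple is added to the process. The second is
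$$\mathbb P(\mathrm{Poisson}(y)\le M)\le(1+y)^Me^{-y}.\tag{1}$$

## 3 DBSCAN and Filtrations

Two data points are *adjacent*, or *neighbors*, if their distance is at most $\epsilon$. As in [3], each point is its own neighbor.

**Definition 1** (core, cluster). A *core point* is a point with at least $m$ neighbors. A *core* is a connected component of the adjacency graph on the core points. A *border point* is a non-core point adjacent to a core point. An *assignment* gives each border point to one of the cores adjacent to it. A *cluster* is a core together with the border points given to it.

An ordering of the data determines an assignment: each border point goes to the adjacent core whose first point comes earliest. We also allow arbitrary assignments, chosen separately for every bin and every $(t,\epsilon)$.

**Definition 2** (free-border point) [3]. A border point is a *free-border point* if it is adjacent to two different cores.

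*Remark-1.* A free-border point has at least three neighbors and is not a core point. So none exist when $MinPts\le3$, which is why we take $m\ge4$.

Let $t\le t'$ and $\epsilon\le\epsilon'$. Each core of $bin_j(t)$ at radius $\epsilon$ lies in a unique core of $bin_j(t')$ at radius $\epsilon'$. This defines a map $\phi$ from clusters to clusters, and these maps are compatible with composition.

**Definition 3** (bi-filtration). The *cluster covers form a bi-filtration* on $Q_c$ if $C\subseteq\phi(C)$ for all clusters $C$ and all comparable parameters in $Q_c$. The *mapper graphs form a bi-filtration* on $Q_c$ if all these maps $\phi$ send edges to edges.

*Remark-2.* The first property implies the second. The maps $\phi$ are the ones constructed in [3]. We do not consider maps that move a cluster to a different bin.

**Definition 4** (core graph). The *core graph* $G_X^*(t,\epsilon)$ has the same vertices as $G_X(t,\epsilon)$, with an edge when the two cores share a point.

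Core graphs do not depend on the assignment, and they always form a bi-filtration.

## 4 Free-Border Points

### 4.1 A Two-Ball Inequality

Lemma 1 is the source of the constant $\kappa$. For sets of diameter at least 1, it gives the sharp constant in [11, Lemma 2.4], together with a linear error term. The use of half-balls at extreme points comes from [6, 11].

**Lemma 1.** *There is $c_0=c_0(d)>0$ with the following property. Let $S\subset\mathbb R^d$ be compact, and let $u,v\in S$ satisfy $|u-v|=D=\operatorname{diam}S\ge1$. Put $\rho=\max_{z\in S}\operatorname{dist}(z,\{u,v\})$. Then*
$$\operatorname{vol}(S^1\setminus S)\ge\kappa+c_0\min(1,\,D-1+\rho).$$

*Proof.* Put
$$\psi(x)=\omega_{d-1}(1-x^2)_+^{(d-1)/2},\qquad\Psi(a)=\int_0^a\psi(x/2)\,dx.$$
Two unit balls with centers at distance $a$ cover volume $\omega_d+\Psi(a)$. In particular $\kappa=\omega_d+\Psi(1)$.

Take $u=0$ and $v=De_1$, so that $S\subset\{0\le x_1\le D\}$. Let $z=(a,y)\in\mathbb R\times\mathbb R^{d-1}$ attain $\rho$. By symmetry assume $a\le D/2$. Then $\rho\le a+|y|$.

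Slice $S^1\setminus S$ by a hyperplane $x_1=\ell$, where $0<\ell<D$. If the hyperplane misses $S$, the slice has measure at least $\psi(\operatorname{dist}(\ell,\{0,a,D\}))$. If it meets $S$, take points of the intersection with smallest and largest $x_2$. The slice contains the two outward open half-balls at these points, so its measure is at least $\psi(0)$. Hence the slices contribute at least $\Psi(a)+\Psi(D-a)$.

Each of the ends $x_1<0$ and $x_1>D$ contributes at least $\omega_d/2$. Moreover, the unit balls about $0$ and $(0,y)$ cover volume $(\omega_d+\Psi(|y|))/2$ in $x_1<0$, and moving the second center to $z$ loses at most $\Psi(a)$. So the excess $\mathcal E=\operatorname{vol}(S^1\setminus S)-\kappa$ satisfies
$$\mathcal E\ge\big[\Psi(D)-\Psi(1)\big]+\big[\Psi(a)+\Psi(D-a)-\Psi(D)\big]+\big[\tfrac12\Psi(|y|)-\Psi(a)\big]_+ .$$

The first bracket is at least a positive constant times $\min(1,D-1)$. Since $D-a\ge1/2$, the second is at least $\int_0^a(\psi(x/2)-\psi(x/2+1/4))\,dx$, which is at least a positive constant times $\min(1,a)$. The third gives $\Psi(|y|)\le2\mathcal E+2\Psi(a)$. Since $\Psi(x)$ is comparable to $\min(1,x)$, each of $\min(1,D-1)$, $\min(1,a)$ and $\min(1,|y|)$ is at most a constant times $\mathcal E$. ∎

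We also need a simpler fact. For each $\theta>0$ there is $c(\theta)>0$ such that
$$\operatorname{vol}\big(B(q,1)\setminus(B(s,1)\cup B(p,1))\big)\ge c(\theta)\quad\text{if }|q-s|,\,|q-p|\ge\theta.\tag{2}$$
Indeed, since $d\ge2$, some unit vector $\nu$ has $\nu\cdot(s-q)\le0$ and $\nu\cdot(p-q)\le0$. Then $q+\nu$ is at distance at least $\sqrt{1+\theta^2}$ from $s$ and $p$, so a ball of fixed radius about $q+\nu$ misses their unit balls.

### 4.2 Islands

**Lemma 2.** *There are constants $K,K_1\ge2$, depending on $d$ and $m$, such that whp the following hold for every $(r/50)$-perturbation $Y$ of $X$ and every region $\Omega$.*

- *If $\epsilon\ge K_1r$, every point of $Y\cap\Omega$ is a core point of $Y\cap\Omega$.*
- *If $r/2\le\epsilon\le K_1r$, then $Y\cap\Omega$ has a core, called the main core, that comes within $K\epsilon$ of every point of $\Omega$. All other cores have diameter at most $K\epsilon$.*

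*Proof.* Tile $\mathbb T^d$ by equal cubes of diameter between $r/100$ and $r/50$. Call a cube *sparse* if it has fewer than $m$ points of $X$. By (1), this has probability at most $n^{-\alpha}$ for some $\alpha>0$, independently for different cubes. Choose an integer $L>1/\alpha$. By a union bound, whp no ball of radius $r\log n$ contains more than $L$ sparse cubes. Assume this.

Call $y\in\Omega$ *thin* if $B(y,\epsilon/4)$ has fewer than $m$ points of $Y\cap\Omega$. For $r/2\le\epsilon=O(r)$, the set $B(y,\epsilon/4)\cap\Omega$ contains a ball of radius $\epsilon/8$. That ball contains a cube together with its $(r/50)$-neighborhood, and every such cube is sparse if $y$ is thin. When $\epsilon=K_1r$ with $K_1$ large, there are more than $L$ such cubes, so no point is thin. Core points remain core as $\epsilon$ grows, which proves the first statement.

Now let $r/2\le\epsilon\le K_1r$. If $y$ is not thin, the points of $Y\cap\Omega$ in $B(y,\epsilon/4)$ lie in a single core $\Gamma(y)$. Two non-thin points within $\epsilon/2$ of each other give the same core. So $\Gamma$ is constant on connected sets of non-thin points.

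Put $w=3L\epsilon$. For each $x\in\Omega$, choose a sphere about $x$, of radius in $[w,2w]$, that stays more than $5\epsilon/4$ from the centers of all sparse cubes. This is possible because at most $L$ intervals of radii are excluded, each of length $5\epsilon/2$. Let $\sigma(x)$ be the part of this sphere in $\Omega$. It is connected, and no point of $\Omega$ within $\epsilon$ of it is thin. Hence it determines a core $\Gamma(\sigma(x))$.

Suppose $x,x'\in\Omega$ and $|x-x'|=2w$. Their spheres intersect in a set that is symmetric about a point of the segment $xx'$, because the squared radii differ by less than $4w^2$. That point lies in $\Omega$, so $\sigma(x)$ meets $\sigma(x')$. For the same reason, any two points of $\Omega$ within $w$ of each other are both at distance $2w$ from a third point of $\Omega$. Therefore $\Gamma(\sigma(x))$ is locally constant in $x$, and so constant. This is the main core.

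Finally, suppose a core contains $x$ and a point farther than $2w$ from $x$. Some edge of this core, with an endpoint $z$, crosses $\sigma(x)$. No point on that edge is thin, so $z\in\Gamma(z)=\Gamma(\sigma(x))$ and the core is the main core. Take $K=6L+1$. ∎

**Definition 5** (island). Let $\Gamma$ be a core of diameter at most $K\epsilon$, and let $S$ be the set of data points adjacent to a point of $\Gamma$. We call $S$ an *island* if it contains a free-border point.

On the event of Lemma 2, every free-border point at a radius $\epsilon\ge r/2$ lies in an island, and then $\epsilon<K_1r$.

**Lemma 3.** *An island $S$ has at least $m$ points, and $\epsilon<\operatorname{diam}S\le(K+2)\epsilon$. At most $M=M(d,m)$ data points lie in $S^\epsilon\setminus S$.*

*Proof.* Let $s\in S$ be a free-border point and let $p\in\Gamma$ be adjacent to $s$. All neighbors of $p$ lie in $S$, and there are at least $m$ of them. Since $s$ has fewer than $m$ neighbors, one neighbor of $p$ is farther than $\epsilon$ from $s$. The upper bound on the diameter is immediate.

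The points of $S\setminus\Gamma$ are non-core, so a set of diameter at most $\epsilon$ contains fewer than $m$ of them. Their number is therefore bounded in terms of $d$ and $m$. Every data point of $S^\epsilon\setminus S$ is adjacent to one of them, and each has fewer than $m$ neighbors. ∎

**Lemma 4.** *Fix $a>1$ and $\eta,K'>0$. Whp, for every Borel set $W$ of diameter at most $K'r$ and volume at least $a\kappa r^d$, more than $M$ points of $X$ lie within $\eta r$ of $W$.*

*Proof.* Tile $\mathbb T^d$ by equal cubes of diameter between $\eta r/2$ and $\eta r$. The union of the cubes meeting $W$ is one of $O(n)$ possible sets. Each contains a Poisson number of points with mean at least $a\log n$. By (1), the probability that one of them has at most $M$ points is $O(n^{1-a}\log^Mn)$. ∎

**Lemma 5.**

*(a) For each $c>1$ there is $\eta>0$ such that whp no $\eta r$-perturbation of $X$, clustered as a whole, has a free-border point at any radius $\epsilon\ge\epsilon_c$.*

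*(b) For each $c>2$ the same holds in all bins simultaneously.*

*(c) For each $\rho_0\in(0,1)$ there is $c<1$ such that whp every island of $X$ at a radius $\epsilon\ge\epsilon_c$ satisfies $D-\epsilon+\rho\le\rho_0\epsilon$, with $D$ and $\rho$ as in Lemma 1.*

*Proof.* Fix $a>1$ and $\eta\le1/50$, and put $b=2\eta r$. Let $Y$ be an $\eta r$-perturbation, and let $S$ be an island of $Y\cap\Omega$ at a radius $\epsilon\in[r/2,K_1r]$. Define
$$W=\{x:b<\operatorname{dist}(x,S)\le\epsilon-b\},\qquad W_\Omega=\{x\in W:B(x,b)\subset\Omega\}.$$
A point of $X$ within $\eta r$ of a point of $W_\Omega$ is moved into $\Omega\cap S^\epsilon\setminus S$. By Lemmas 3 and 4, whp all such islands satisfy
$$\operatorname{vol}W_\Omega<a\kappa r^d.\tag{3}$$

Since $W=(S^b)^{\epsilon-2b}\setminus S^b$, Lemma 1 gives $\operatorname{vol}W\ge\kappa(\epsilon-2b)^d$. For (a) we have $W_\Omega=W$. Choosing $a<c$ and then $\eta$ small contradicts (3).

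For (b), we may suppose that $\Omega$ is a half-space near $S$. Let $\bar S$ be the mirror image of $S$ in its boundary. Replacing $S$ by $S\cup\bar S$ makes $W$ symmetric and leaves $W\cap\Omega$ unchanged. So Lemma 1 gives $\operatorname{vol}(W\cap\Omega)\ge\frac12\kappa(\epsilon-2b)^d$. Passing to $W_\Omega$ removes a strip of volume $O(\eta r^d)$. Choosing $a<c/2$ and then $\eta$ small again contradicts (3).

For (c), take $a$ and $c$ close to 1 and $\eta$ small. Then (3) and the error term of Lemma 1, applied to $S^b$, show that $D\le(1+\rho_0/3)\epsilon$ and that two balls of radius $\rho_0\epsilon/3$ cover $S$. Since $D>\epsilon$, the ends of a diameter of $S$ lie in different balls. Hence $\rho\le2\rho_0\epsilon/3$. ∎

## 5 Filtrations of Cluster Covers and Mapper Graphs

### 5.1 No Filtration: Cluster Covers for $c<2$, Mapper Graphs for $c<1$

In this subsection the unit of length is $\epsilon_c$, so $X$ has intensity $\lambda=(c/\kappa)\log n$. Fix $\eta\in(0,1/50)$. Place the origin at a point $o$ for which $f(o)-1/k$ lies in the middle third of $[t_0,t_1]$. There are $t<t'$ in $[t_0,t_1]$ such that, near $o$,
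$$bin_0(t)=\{x_1\le\eta\},\qquad bin_0(t')=\{x_1\le3\eta\}.$$
The bin $bin_1(t)$ contains everything near $o$.

**Definition 6** (trap). Let $V=B(0,1+6\eta)\cup B(e_2,1+6\eta)$. There is a *full trap* at $o$ if $X$ has the following points, each within $\eta/10$ of the stated position, and no other points in $V$:

- a point $s$ at $0$, and a point $p$ at $(1+\eta)e_2$;
- a set $T'$ of $m-2$ points at $(1+3\eta)e_2$;
- a point $q$ at $2\eta e_1-\frac12e_2$, and at least $m$ points at $-\frac54e_2$.

A *half trap* is defined in the same way with $V\cap\{x_1\le3\eta\}$ in place of $V$.

**Lemma 6.** *If $c<2$ and $\eta$ is small enough, whp there is a half trap. If $c<1$, $\eta$ is small enough, and $X$ is ordered uniformly at random, whp there is a full trap in which $q$ precedes $p$.*

*Proof.* For large $n$, the probability of a trap at $o$ is at least $e^{-\lambda v}$, where $v$ is the volume of the set required to have no other points. As $\eta\to0$, $v$ tends to $\kappa/2$ for a half trap and to $\kappa$ for a full trap. So in each case the probability is at least $n^{-\alpha}$ for some $\alpha<1$. Ordering the points by independent uniform labels, the condition on $q$ and $p$ costs a factor $1/2$. There are at least a constant times $n/\log n$ choices of $o$ at mutual distances greater than 10, and they give independent events. ∎

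**Theorem 1** (No bi-filtration).

*(a) If $0<c<2$, then whp no choice of assignments makes the cluster covers a bi-filtration on $Q_c$.*

*(b) If $0<c<1$ and $X$ is ordered uniformly at random, then whp the mapper graphs do not form a bi-filtration on $Q_c$.*

*Proof.* Put $\epsilon'=1+2\eta$. For (a), examine a half trap in $bin_0$.

- At $(t',1)$ the neighbors of $s$ are $s$ and the core point $q$. So $s$ is in the cluster of $q$.
- At $(t,\epsilon')$ they are $s$ and $p$. The point $p$ has $m$ neighbors, so $s$ is in the cluster of $p$.
- At $(t',\epsilon')$ the point $s$ has three neighbors, and each point of $T'$ has $m-1$. So $\{p\}$ is a core, and the clusters of $p$ and $q$ are disjoint.

In a bi-filtration, both of these last clusters would contain $s$.

For (b), examine at radius $\epsilon'$ a full trap in which $q$ precedes $p$. In $bin_0(t)$, the point $s$ is in the cluster of $p$. In $bin_0(t')$, $bin_1(t)$ and $bin_1(t')$, it is adjacent to the core $\{p\}$ and to the core of $q$, and it goes to the latter. So $G_X(t,\epsilon')$ has an edge from the cluster of $p$ in $bin_0$ to the cluster of $q$ in $bin_1$. At $(t',\epsilon')$, the cluster of $p$ is $\{p\}\cup T'$ in both bins. Hence $\phi$ sends this edge to a non-edge. ∎

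### 5.2 Filtration: Cluster Covers for $c>2$, Mapper Graphs for $c>1$

The free-border point of a half trap is created by the wall of a bin. The next lemma shows that such points do not affect the mapper graph.

**Lemma 7.** *Assume the event of Lemma 2, with $n$ large. Let $Y$ be an $(r/50)$-perturbation of $X$, and let $\epsilon\ge r/2$. If $Y$, clustered as a whole, has no free-border point in $O_t$, then $G_Y(t,\epsilon)=G_Y^*(t,\epsilon)$ for every assignment.*

*Proof.* We may assume $\epsilon\le K_1r$. Let $s$ lie in a cluster $C$ of a bin $\Omega$ and in a cluster $C'$ of another bin $\Omega'$. One of the two bins, say $\Omega'$, contains $B(s,t_0)$. Points within $(K+2)\epsilon$ of $s$ therefore have the same neighbors in $Y\cap\Omega'$ as in $Y$.

Suppose $s$ were a free-border point of $Y\cap\Omega'$. One of the cores adjacent to it would have diameter at most $K\epsilon$, and so would also be a core of $Y$. Then $s\in O_t$ would be a free-border point of $Y$. Hence the only core of $Y\cap\Omega'$ adjacent to $s$ is the core of $C'$.

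Choose $p$ adjacent to $s$ in the core of $C$. All neighbors of $p$ lie in $\Omega'$, so $p$ is also a core point of $Y\cap\Omega'$. It must lie in the core of $C'$. Thus the two cores intersect. ∎

**Theorem 2** (Bi-filtration). *For each $c>1$ there is $\eta>0$ such that whp the following hold for $Y=X$ and for every $\eta r$-perturbation $Y$ of $X$.*

*(a) For every choice of assignments, $G_Y=G_Y^*$ throughout $Q_c$. In particular, the mapper graphs do not depend on the ordering and form a bi-filtration on $Q_c$.*

*(b) If $c>2$, no bin has a free-border point for any parameters in $Q_c$, and the cluster covers form a bi-filtration on $Q_c$.*

*Proof.* Part (a) follows from Lemmas 5(a) and 7. The first half of (b) is Lemma 5(b). Each cluster then consists of all points of its bin adjacent to its core, so $C\subseteq\phi(C)$, as in [3]. ∎

## 6 The Last Free-Border Point

Let $O$ be $\mathbb T^d$ or $O_t$. Let $R(O)$ be the supremum of the radii at which $X$, clustered as a whole, has a free-border point in $O$. Having a free-border point is not monotone in $\epsilon$, so we must control all larger radii at once.

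Fix $\tau\in\mathbb R$. In this section, put
$$\gamma=1+(d-2)(m-2),\qquad\lambda=\frac{\log n-\gamma\log\log n+\tau}{\kappa},\qquad r_\tau=\Big(\frac\lambda n\Big)^{1/d},\qquad h=\frac{(\log\lambda)^2}{\lambda}.$$
Then $r_\tau/r\to1$, and
$$n\lambda^{-\gamma}e^{-\kappa\lambda}\to\kappa^\gamma e^{-\tau}.\tag{4}$$

**Definition 7** (pendant). Take $r_\tau$ as the unit of length. A *pendant* is a triple $(s,p,T)$, with $p\in T\subset X$ and $s\in X\setminus T$, satisfying the following conditions at radius $\epsilon_*=\max(1,|s-p|)$.

- $T$ has $m-1$ points, $T\subset B(p,3h)$, and $|s-p|\le1+h$.
- The only edge between $T$ and $X\setminus T$ is $ps$.
- $s$ has at most $m-3$ neighbors outside $T\cup\{s\}$.

The pendant is *active* if one of these outside neighbors is a core point.

At radius $\epsilon_*$, the point $p$ has $m$ neighbors, and the other points of $T\cup\{s\}$ have fewer. So $\{p\}$ is a core. If the pendant is active, $s$ is a free-border point.

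### 6.1 The Shape of the Last Islands

**Lemma 8.** *Whp, every island of $X$ at a radius $\epsilon\ge r_\tau$ equals $T\cup\{s\}$ for a pendant $(s,p,T)$. Its core is $\{p\}$, and its only free-border point is $s$.*

*Proof.* Divide the radii in $[r_\tau,K_1r]$ into windows $\mu\le n\epsilon^d\le\mu+1$, where $\mu=\lambda+i$ and $i=0,1,\dots$. Note that $\lambda\le\mu=O(\lambda)$. In window $i$, take $(\mu/n)^{1/d}$ as the unit of length. Then $X$ has intensity $\mu$ and $1\le\epsilon\le1+1/\mu$. We write $\tilde O$ for a bound, uniform in $i$, that holds up to a power of $\log\lambda$.

Let $S$ be an island in this window, with core $\Gamma$. Let $u,v,D,\rho$ be as in Lemma 1, let $z\in S$ attain $\rho$, and put $\Delta=D-1+\rho$. By Lemma 5(c), we may assume that $\Delta$ is below any prescribed positive constant.

*Case 1: $\Delta>h$.* The set
$$\{u,v,z\}^1\setminus\big(B(u,\rho)\cup B(v,\rho)\big)$$
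has at most $M$ points of $X$, by Lemma 3. By Lemma 1, its volume is at least $\kappa+c_0\Delta-2\omega_d\rho^d\ge\kappa+c_0h/2$. The Mecke formula, (1) and (4) bound the expected number of such triples by
$$O\big(n\mu^{M+2}e^{-\kappa\mu-c_0\mu h/2}\big)=O(e^{-\kappa i}/\lambda).$$
The sum over all windows is $o(1)$.

*Case 2: $\Delta\le h$.* Split $B(u,1)\cup B(v,1)$, whose volume is at least $\kappa$, into
$$Z=B(u,h)\cup B(v,h),\qquad I=\big(B(u,1-h)\cup B(v,1-h)\big)\setminus Z,$$
and a remaining shell of volume $O(h)$. Since $S\subset Z$, the set $Z$ has at least $m-2$ data points besides $u$ and $v$, and the shell has at most $M$.

*Claim:* $I$ has at most $m-3$ data points.

*Proof of Claim:* Label $u,v$ so that $\Gamma$ meets $B(v,h)$, and suppose $X\cap I$ is nonempty. Its points are not in $S$, so they are farther than 1 from $\Gamma$. Hence they all lie in $B(u,1-h)$, and $\Gamma$ misses $B(u,h)$. So $u\in S\setminus\Gamma$ is non-core. Its neighbors include $X\cap I$, itself, and some $p\in\Gamma\subset B(v,h)$. This proves the claim.

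Count the pairs $u,v$ with $1<|u-v|\le1+h$ for which $Z$ has at least $a$ further points, $I$ has at most $b$ points, and the shell has at most $M$. Since $\mu h^d\to0$, their expected number is
$$O\big(n\mu h\cdot(\mu h^d)^a\mu^b(\mu h)^Me^{-\kappa\mu}\big)=\tilde O\big(\lambda^{\gamma+(1-d)a+b}e^{-\kappa i}\big).$$
For $(a,b)=(m-1,m-3)$ or $(m-2,m-4)$, the exponent of $\lambda$ is at most $-1$, so the sum over all windows is $o(1)$. For $(a,b)=(m-2,m-3)$ the exponent is zero, and the sum over $i>\log\lambda$ is $o(1)$.

Thus whp every island has $i\le\log\lambda$, exactly $m$ data points in $Z$, and exactly $m-3\ge1$ in $I$. Then $S=X\cap Z$. By the proof of the claim, the neighbors of $u$ are exactly $u$, $p$ and $X\cap I$. So $T=S\setminus\{u\}$ lies in $B(v,h)$ and consists of $m-1$ mutually adjacent points.

If a point of $T$ had a neighbor outside $S$, it would be a core point and would belong to $\Gamma$. That neighbor would then be in $S$, a contradiction. So $pu$ is the only edge leaving $T$. It follows that $\Gamma=\{p\}$ and that $u$ is the only free-border point of $S$.

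Return to the unit $r_\tau$. Since $i\le\log\lambda$, we have $\epsilon\le1+h$ and $T\subset B(p,3h)$. Lowering the radius from $\epsilon$ to $\max(1,|u-p|)$ keeps the edge $pu$ and creates no edges. Hence $(u,p,T)$ is a pendant. ∎

### 6.2 Counting Pendants

Fix a unit vector $e$. For $\xi\in\mathbb R$ and $\zeta=(\zeta_1,\dots,\zeta_{m-2})\in(\mathbb R^d)^{m-2}$, put
$$E(\xi,\zeta)=d\kappa\,\xi^+-\psi(\tfrac12)\,\xi^-+\int_{|\nu|=1,\ \nu\cdot e\le1/2}\max(0,\zeta_1\cdot\nu,\dots,\zeta_{m-2}\cdot\nu)\,d\nu .$$
Here $\xi^\pm=\max(\pm\xi,0)$, $d\nu$ is surface measure, and $\psi$ is as in Lemma 1. The last term is the energy of [10], restricted to part of the sphere. Define
$$A=\frac{\kappa^\gamma\,d\,\omega_d\,(\kappa-\omega_d)^{m-3}}{(m-2)!\,(m-3)!}\int_{\max_j\zeta_j\cdot e\,<\,\min(\xi,0)}\exp(-E(\xi,\zeta))\,d\xi\,d\zeta .$$
Let $N$ be the number of pendants with $s\in O$. Volumes of $O$ are measured in the original unit torus.

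**Lemma 9.** *We have $0<A<\infty$ and $\mathbb EN\to A\operatorname{vol}(O)e^{-\tau}$. Whp all pendants are active.*

*Proof.* Use the unit $r_\tau$, so that the intensity is $\lambda$. After a rigid motion, write
$$p=0,\qquad s=(1+\xi/\lambda)e,\qquad T\setminus\{p\}=\{\zeta_1/\lambda,\dots,\zeta_{m-2}/\lambda\}.$$
Then $\epsilon_*=1+\xi^+/\lambda$. Outside a null set, the condition $|s-\zeta_j/\lambda|>\epsilon_*$ becomes $\zeta_j\cdot e<\min(\xi,0)$ as $\lambda\to\infty$. The conditions involving $h$ disappear in the limit, because $\lambda h\to\infty$.

Let $U=(T\cup\{s\})^{\epsilon_*}$. Given admissible positions, the points form a pendant exactly when the rest of $X$ has no point in $T^{\epsilon_*}$ and at most $m-3$ points in $U\setminus T^{\epsilon_*}$. The volume of the latter set tends to $\kappa-\omega_d$. So this event has probability
$$(1+o(1))\,\frac{(\lambda(\kappa-\omega_d))^{m-3}}{(m-3)!}\exp(-\lambda\operatorname{vol}U).\tag{5}$$

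We expand $\operatorname{vol}U$ for fixed $\xi,\zeta$. The balls about $p$ and $s$ cover volume $\kappa(1+\xi/\lambda)^d$ if $\xi\ge0$, and $\omega_d+\Psi(1+\xi/\lambda)$ if $\xi<0$. The other balls push the sphere about $p$ outward, in direction $\nu$, by
$$\lambda^{-1}\max(0,\zeta_1\cdot\nu,\dots,\zeta_{m-2}\cdot\nu)+O(\lambda^{-2}).$$
In the limit, this layer is outside the ball about $s$ when $\nu\cdot e<1/2$, and inside it when $\nu\cdot e>1/2$. Therefore
$$\lambda(\operatorname{vol}U-\kappa)\to E(\xi,\zeta).$$

For domination, apply Lemma 1 to $T\cup\{s\}$ at scale $\epsilon_*$. A diameter joins $s$ to a point of $T$, so $\rho\ge\frac12\operatorname{diam}T$. This gives
$$\lambda(\operatorname{vol}U-\kappa)\ge d\kappa\,\xi^++\tfrac12c_0\max_j|\zeta_j|.$$
Also $|s-\zeta_1/\lambda|>1$ forces $\xi>-|\zeta_1|$. These two inequalities give an integrable majorant, so $A<\infty$. Clearly $A>0$.

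Now apply the Mecke formula. The position of $s$ contributes $n\operatorname{vol}(O)$. The position of $p$ relative to $s$ contributes $d\,\omega_d(1+\xi/\lambda)^{d-1}\,d\xi$. The other points of $T$ contribute $\lambda^{(1-d)(m-2)}\,d\zeta/(m-2)!$. Including (5), the total power of $\lambda$ is
$$(1-d)(m-2)+m-3=-\gamma.$$
Dominated convergence and (4) give the limit of $\mathbb EN$.

Finally, fix $\xi,\zeta$ and condition on the event in (5). With probability tending to 1, $U\setminus T^{\epsilon_*}$ has exactly $m-3\ge1$ points, and they are uniformly distributed. Let $q$ be one of them. We have $|q-p|>1$, and $|q-s|\ge\theta$ except with probability $O(\theta^d)$. In that case (2) shows that $B(q,1)\setminus U$ has volume at least $c(\theta)-o(1)$. The process outside $U$ is unconditioned, so $q$ is a core point with probability tending to 1. Letting $\theta\to0$ and using the same majorant, we see that the expected number of inactive pendants is $o(1)$. ∎

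**Lemma 10.** *Whp no two pendants have the same point $s$, and $\mathbb P(N=0)\to\exp(-A\operatorname{vol}(O)e^{-\tau})$.*

*Proof.* Keep the unit $r_\tau$. In a pendant, $|s-p|>1-3h$ and $T=X\cap B(p,1/2)$. Also $ps$ is the unique shortest segment from $T$ to $X\setminus T$. So either of $p$ and $T$ determines the pendant.

Let $(s,p,T)$ and $(s',p',T')$ be distinct pendants. Then $|p'-p|>1/4$, since otherwise $T=T'$. Also $|p'-s|>1/4$, since otherwise $T'\cup\{p\}$ would give $s$ at least $m$ neighbors. By (2), the set $\{s,p,p'\}^1$ has volume at least $\kappa+\alpha$ for some constant $\alpha>0$. It contains at most $3m$ data points. Hence the expected number of pairs of distinct pendants within any fixed distance of each other is
$$O\big(n\lambda^{3m+2}e^{-(\kappa+\alpha)\lambda}\big)=o(1).\tag{6}$$

Tile the torus by equal cubes of side between 1 and 2. For a cube $J$, let $I_J$ indicate that some pendant has $s\in J\cap O$. By (6), $\sum_J\mathbb EI_J=\mathbb EN-o(1)$. By translation invariance, $\mathbb EI_J=O(\lambda/n)$.

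Write $J\sim J'$ if the cubes are within distance 6. Each $I_J$ is independent of the family of all $I_{J'}$ with $J'\not\sim J$. In this situation the Chen–Stein bound [2, Theorem 1] states that
$$\Big|\mathbb P\Big(\sum_JI_J=0\Big)-\exp\Big(-\sum_J\mathbb EI_J\Big)\Big|\le\sum_{J\sim J'}\mathbb EI_J\,\mathbb EI_{J'}+\sum_{J\sim J',\,J\ne J'}\mathbb E(I_JI_{J'}).$$
The first sum on the right is $O(\lambda/n)$, and the second is $o(1)$ by (6). Lemma 9 completes the proof. ∎

### 6.3 Dependence on the Ordering

For fixed $t$, let $R_{\rm map}(t)$ be the supremum of the radii $\epsilon$ at which two orderings of $X$ give non-isomorphic graphs $G_X(t,\epsilon)$.

**Theorem 3** (Limit law). *Let $d\ge2$, $m\ge4$ and $\gamma=1+(d-2)(m-2)$. For every $\tau\in\mathbb R$,*
$$\mathbb P\big(\kappa nR(\mathbb T^d)^d-\log n+\gamma\log\log n\le\tau\big)\to\exp(-Ae^{-\tau}),$$
$$\mathbb P\big(\kappa nR_{\rm map}(t)^d-\log n+\gamma\log\log n\le\tau\big)\to\exp(-2kt\,Ae^{-\tau}).$$
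*The second limit also holds for the last radius at which the number of components of the mapper graph depends on the ordering.*

*Proof.* A sufficiently small increase of the radius does not change the adjacency graph. So $R(O)>r_\tau$ exactly when $O$ contains a free-border point at some radius $\epsilon\ge r_\tau$. By Lemmas 8 and 9, whp this happens exactly when $N>0$. Lemma 10 gives the first limit.

Now take $O=O_t$. If $N=0$, then whp Lemma 7 gives $R_{\rm map}(t)\le r_\tau$. It remains to show that whp a pendant with $s\in O_t$ makes the number of components of $G_X(t,\epsilon_*)$ depend on the ordering.

Let $\Omega,\Omega'$ be the bins containing $s$. By Lemma 9 and translation invariance, whp no pendant is within $r\log n$ of the wall of a bin. Let $q\notin T$ be a core point adjacent to $s$. If its core in $X$ had diameter at most $K\epsilon_*$, Lemma 8 would give a second pendant with the same $s$, contrary to Lemma 10. So $q$ lies in the main core of $X$.

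Follow a path in that core from $q$ until it first leaves $B(q,K\epsilon_*)$. This path consists of core points of $X\cap\Omega$, so $q$ also lies in the main core of $X\cap\Omega$. By Lemma 2, that core contains a point $z$ belonging to no other bin.

Compare the orderings $(p,z,\dots)$ and $(z,p,\dots)$, with the remaining points in the same order. Under the first, the cluster of $p$ is $T\cup\{s\}$ in both $\Omega$ and $\Omega'$. These two vertices form a component of the mapper graph. Under the second, the only change is that in $\Omega$ the point $s$ goes to the main core. No edge is lost, because the two clusters of $p$ still share $p$. One edge is gained, from the main cluster of $\Omega$ to the cluster of $p$ in $\Omega'$. So the number of components drops by one. ∎

*Remark-3.* For $d=2$ we have $\kappa=4\pi/3+\sqrt3/2$ and $\gamma=1$, so $MinPts$ enters Theorem 3 only through the constant $A$. We have determined the other threshold, $c=2$, only to first order.

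## 7 Bi-Filtrations and Stability

The perturbation argument of [3] needs no assumption on border points when it is applied to cores. We recall it here and combine it with Theorem 2. Interleavings are understood at all parameters for which the shifted bin sizes stay in $[t_0,t_1]$.

**Proposition 1.** *If $Y$ is a $\delta$-perturbation of $X$, then $G_X^*$ and $G_Y^*$ are $2\delta$-interleaved.*

*Proof.* The bijection $X\to Y$ sends $X\cap bin_j(t)$ into $Y\cap bin_j(t+2\delta)$. It sends neighbors at radius $\epsilon$ to neighbors at radius $\epsilon+2\delta$. Hence it sends each core into a core, and intersecting cores into intersecting cores. This gives simplicial maps
$$G_X^*(t,\epsilon)\to G_Y^*(t+2\delta,\epsilon+2\delta)$$
that commute with $\phi$. The inverse bijection gives maps in the other direction. Each composite sends a core to the core containing it, so it is the map $\phi$ for the shift $4\delta$. ∎

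**Corollary 1.** *For every $c>1$ there is $\eta>0$ such that whp the following holds. For every $\delta\le\eta r$, every $\delta$-perturbation $Y$ of $X$, and all orderings of $X$ and $Y$, the mapper graphs of $X$ and $Y$ form $2\delta$-interleaved bi-filtrations on $Q_c$, and so do their homology groups. The statement is false for every $c<1$.*

*Proof.* By Theorem 2(a), the mapper graphs equal the core graphs on $Q_c$. Apply Proposition 1 and take homology. For $c<1$, Theorem 1(b) shows that whp some ordering gives no bi-filtration of mapper graphs. ∎
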